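# Almost All Projective DNF Are Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $k$, an asymptotic formula is proven for the number of $k$-projective Boolean functions, and almost all of them are described explicitly. Their VC dimension and optimal mistake bound are determined asymptotically, and this mistake bound is attained in polynomial time.

## 1 Introduction

A Boolean function is *$k$-projective* if its true vectors can be covered by subcubes of codimension $k$, on each of which the function is a conjunction. Valiant [16] introduced these functions as a learnable class of disjunctive normal forms (DNF), and Sloan, Szörényi and Turán [15] began their combinatorial study. The covering subcubes may overlap, and then the conjunctions have to agree on the overlaps. This makes the class hard to describe. A characterization is given in [15] for $k=1$, and the case of larger $k$ is left open.

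In this paper we ask what a *typical* $k$-projective function looks like. There is one simple way to avoid all conflicts between the conjunctions. Set aside $\ell$ literals as an address, and require exactly $k$ of them to be true. For each of the $\binom{\ell}{k}$ ways in which this can happen, store an arbitrary conjunction over the remaining variables. We call the result a *table*. Tables were used in [15, Proposition 5] to bound the number of $k$-projective functions from below. The exponent of the upper bound given there is larger by a factor of about $2^k(k+1)(1+1/k)^k$. We know of no later work on this number.

We show that, for every fixed $k$, all but an exponentially small fraction of the $k$-projective functions of $n$ variables are tables, and that the number of these functions is

$$\left(1\pm 2^{-\Omega(n)}\right)\sum_{\ell=k}^{n}2^\ell\binom n\ell\,3^{(n-\ell)\binom \ell k}.$$

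The corresponding problem for the subclass of $k$-DNF functions, usually stated for $k$-SAT, has a long history. Bollobás, Brightwell and Leader [5] conjectured that almost all such functions are unate. This was proven by Allen [1] for $k=2$, by Ilinca and Kahn [10] for $k=3$, by Dong, Mani and Zhao [7] for $k=4$, and by Balogh, Dong, Lidický, Mani and Zhao [3] in general. The terms of a projective DNF have unbounded size, and we use a different, elementary method.

The main tool concerns *irredundant* families of subcubes, in which every member has a private vector. Meshulam [13] bounded the size of such a family, and Ellis [8] derived Meshulam's bound by averaging the set-pair inequality of Bollobás [4]. We prove an inequality that also accounts for *how many* private vectors each subcube has. From it we obtain, for large $n$, the exact maximum of the product of these numbers, together with a stability theorem.

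The same inequality applies to learning. Valiant's algorithm makes $O(kms\log n)$ mistakes on a target with $m$ terms of size at most $s$ (see [15]), which is $O(n^{k+1}\log n)$ in general. The inefficient halving algorithm [12] makes $O(n^{k+1})$ mistakes. We show that the VC dimension and the optimal mistake bound are both asymptotic to

$$\left(\frac{k}{k+1}\right)^k\binom{n}{k+1},$$

and we give a deterministic polynomial time algorithm that achieves this bound, including the constant.

Section 2 contains preliminaries, and Section 3 gives the lower bounds provided by tables. The inequality and the stability theorem are proven in Section 4. They are applied to counting in Section 5 and to learning in Section 6. Section 7 lists some open problems.

## 2 Preliminaries

Throughout, $k\ge1$ is fixed, $n$ is sufficiently large, and all constants, including implied ones, depend only on $k$. We write $\log$ for the logarithm to base 2.

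A *term* is a set of literals with no complementary pair, and is identified with their conjunction. A *projection* is a term with $k$ literals. There are at most $(2n)^k$ projections. The set of true vectors of a function $f$ is $T(f)$. A *cube* is a set $T(t)$, where $t$ is a term, so cubes are nonempty. The variables of $t$ are *fixed* in this cube, the others are *free*, and the number of free variables is its dimension. The *hull* of a nonempty set of vectors is the smallest cube containing it.

A function $f:\{0,1\}^n\to\{0,1\}$ is *$k$-projective* if $T(f)$ is a union of cubes of the form $T(f)\cap T(\rho)$, where $\rho$ is a projection. This is equivalent to the definition by formulas [15, Lemma 7]. The class of these functions is $k\text{-PDNF}_n$.

In mistake bounded learning [12], the learner predicts in each round the value of an unknown target function on a given vector, and is then told the value. The least worst-case number of mistakes of a deterministic learner for a class $\mathcal C$ is $opt(\mathcal C)$. The *VC dimension* $VC(\mathcal C)$ is the largest size of a set on which $\mathcal C$ realizes every labeling. It holds that $VC(\mathcal C)\le opt(\mathcal C)$.

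Put $\kappa=k/(k+1)$. For real $a\in[k,n]$ let $g(a)=(n-a)\binom ak$, and let

$$G=\max\{g(\ell):\ell=k,\dots,n\}.$$

For integers $k<\ell\le n$ we have

$$g(\ell)-g(\ell-1)=\frac1\kappa\binom{\ell-1}{k-1}\bigl(\kappa(n+1)-\ell\bigr).\tag{1}$$

Thus the maximum is attained at $\ell^*=\lfloor\kappa(n+1)\rfloor$, and

$$G=\bigl(\kappa^k+O(1/n)\bigr)\binom n{k+1},\qquad G-g(\ell)\ge\binom{|\ell-\ell^*|}{2}.\tag{2}$$

For $0\le q\le1/2$, a *$q$-random term* contains each variable, independently, unnegated with probability $q$ and negated with probability $q$. Let $\Phi_q(P)$ be the probability that the cube of such a term meets $P$.

The next proposition compares an arbitrary set with a cube of the same size. No novelty is claimed for its first two parts. Exact results on the number of subcubes are discussed in [14], and bounds in the spirit of part (b) appear in [6].

**Proposition 1** *Let $P\subseteq\{0,1\}^m$ be nonempty, where $m\le n$. Put $d=\log|P|$, and let the hull of $P$ have dimension $d+e$. Then*

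*(a) $P$ contains at most $3^d$ cubes,*

*(b) $\Phi_q(P)\ge(1-q)^{m-d}$,*

*(c) $\Phi_q(P)\ge(1-q)^{m-d}+qe/8$ if $q\le 1/(64n)$.*

**PROOF.** The function $(1+u^{1/\theta})^\theta$ has derivative $(1+u^{-1/\theta})^{\theta-1}$. So on $[0,1]$ it is concave for $\theta\ge1$ and convex for $0<\theta\le1$. Comparing it with its chord shows that, for $\alpha\ge\beta\ge0$,

$$\alpha^\theta+(2^\theta-1)\beta^\theta\le(\alpha+\beta)^\theta\quad\text{if }\theta\ge1,\tag{3}$$

and that the reverse inequality holds if $0<\theta\le1$.

We prove (a) and (b) by induction on $m$, in forms that also allow $P=\emptyset$. The case $m=0$ is clear. Let $P_0,P_1\subseteq\{0,1\}^{m-1}$ be the sections of $P$ along the last variable, with $|P_0|\ge|P_1|$.

For (a), we claim that there are at most $|P|^\theta$ cubes, where $\theta=\log3$. A cube in $P$ corresponds to a cube in $P_0$, in $P_1$, or in $P_0\cap P_1$. So there are at most $|P_0|^\theta+2|P_1|^\theta$ of them, and (3) applies.

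For (b), assume $q>0$ and define $\theta\in(0,1]$ by $2^{-\theta}=1-q$. We claim that $\Phi_q(P)\ge(|P|/2^m)^\theta$. If $\alpha,\beta$ are the densities of $P_0,P_1$, then

$$\begin{aligned}\Phi_q(P)&=q\Phi_q(P_0)+q\Phi_q(P_1)+(1-2q)\Phi_q(P_0\cup P_1)\\&\ge(1-q)\alpha^\theta+q\beta^\theta=2^{-\theta}\bigl(\alpha^\theta+(2^\theta-1)\beta^\theta\bigr)\ge\Bigl(\frac{\alpha+\beta}2\Bigr)^\theta.\end{aligned}$$

For (c), let $D=d+e$, and obtain $P'\subseteq\{0,1\}^D$ from $P$ by deleting the constant coordinates. Then $\Phi_q(P)=(1-q)^{m-D}\Phi_q(P')$. A term whose cube misses $P'$ has $j\ge2$ literals. Its probability $q^j(1-2q)^{D-j}$ is therefore at most $2(q/p)^2$ times its probability for the parameter $p=1/(4n)$. By (b) we have $1-\Phi_p(P')\le1-(1-p)^e\le2pe$. Hence

$$1-\Phi_q(P')\le16nq^2e\le qe/4.$$

As $qe\le1$, we have $(1-q)^e\le1-qe/2$, and so $\Phi_q(P')\ge(1-q)^e+qe/4$. Now multiply by $(1-q)^{m-D}$, which is at least $1/2$. $\square$

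## 3 Tables

For a term $L$ with at least $k$ literals, let $R_L$ be the family of all projections contained in $L$.

**Definition 2** *A* table *with* address $L$ *is a function of the form*

$$\bigvee_{\rho\in R_L}\Bigl(\rho\wedge\bigwedge_{y\in L\setminus\rho}\bar y\wedge c_\rho\Bigr),$$

*where the* entries $c_\rho$ *are terms over the variables not occurring in $L$.*

Every table is $k$-projective. The number of addresses of size $\ell$ is $A_\ell=2^\ell\binom n\ell$, and each of them has $3^{g(\ell)}$ different tables. Put

$$S=\sum_{\ell=k}^nA_\ell\,3^{g(\ell)}.$$

**Proposition 3** *The number of tables is between $(1-2^{-\Omega(n)})S$ and $S$. Furthermore, $VC(k\text{-PDNF}_n)\ge G$.*

**PROOF.** The upper bound $S$ is clear. By (2), the summands with $|\ell-\ell^*|>n/10$ form a $2^{-\Omega(n^2)}$ fraction of $S$. Consider an address $L$ of any other size $\ell$, so that $\ell\ge n/3>2k$.

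For all but an $n(2/3)^{\binom\ell k}$ fraction of the tables with address $L$, every variable outside $L$ is missing from some entry. Such a table determines $L$. Indeed, the variables of $L$ are exactly those whose flipping makes every true vector false. Moreover, each literal of $L$ holds in a fraction $k/\ell<1/2$ of the patterns taken by true vectors on these variables, which determines its sign. The lower bound follows.

For the VC dimension, fix an address $L$ of size $\ell^*$. For each $\rho\in R_L$ and each variable $x_j$ outside $L$, take the vector in which the true literals of $L$ are those of $\rho$, and $x_j$ is the only variable outside $L$ with value 0. These are $G$ vectors. If the entries have only unnegated variables, then the vector of $(\rho,x_j)$ is false iff $x_j\in c_\rho$. So every labeling is realized. $\square$

## 4 Private vectors

Let $R$ be a family of projections. The set of *private vectors* of $\rho\in R$ is

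$$P_\rho=T(\rho)\setminus\bigcup_{\sigma\in R\setminus\{\rho\}}T(\sigma).$$

In this section $R$ is *irredundant*, meaning that every $P_\rho$ is nonempty. Put $d_\rho=\log|P_\rho|$, and let $d_\rho+e_\rho$ be the dimension of the hull of $P_\rho$. Thus $e_\rho\ge0$ measures how far $P_\rho$ is from being a cube. The *weight* of $R$ is

$$w(R)=\sum_{\rho\in R}d_\rho.$$

For example, in $R_L$ every $P_\rho$ is a cube of dimension $n-|L|$, so $w(R_L)=g(|L|)$.

### 4.1 An inequality

Call a term *complete* if all the projections contained in it belong to $R$. A term $B$ with $k+1$ literals is *bad* if it is not complete, and it contains some $\rho\in R$ with $T(B)\cap P_\rho=\emptyset$. Let $b$ be the number of bad terms.

For real $a\ge k$ define the decreasing function

$$h(a)=\int_0^{1/2}kq^{k-1}(1-q)^{a-k}\,dq.$$

The same integral over $[0,1]$ is a beta integral with value $\binom ak^{-1}$. Hence

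$$h(a)\ge\binom ak^{-1}-2^{k-a}.\tag{4}$$

**Theorem 4** *There are numbers $\pi_\rho$, $\rho\in R$, such that*

$$\sum_{\rho\in R}\pi_\rho\le1-\frac b{(2n)^{k+1}}\qquad\text{and}\qquad\pi_\rho\ge h(n-d_\rho)+\Omega\Bigl(\frac{e_\rho}{n^{k+1}}\Bigr).$$

In particular, $\sum_\rho h(n-\log|P_\rho|)\le1$. Replacing every $|P_\rho|$ by 1 gives exactly Meshulam's bound [13]. The proof uses a random order, as in Katona's proof [11] of the set-pair inequality, and a random vector, as in Ellis's argument [8]. The difference is that no private vector is selected in advance.

**PROOF.** Choose $\mathbf x\in\{0,1\}^n$ uniformly. Give each variable an independent uniform time in $[0,1/2]$, and at that time reveal its literal that is true in $\mathbf x$. The literals revealed by time $q$ form a $q$-random term $\tau_q$.

Let $q_\rho$ be the largest time of a variable of $\rho$. Let $E_\rho$ be the event that $\rho(\mathbf x)=1$ and $T(\tau_{q_\rho})$ meets $P_\rho$, and put $\pi_\rho=\Pr(E_\rho)$.

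If another member of $R$ is contained in $\tau_{q_\rho}$, then $E_\rho$ fails. It follows that the events $E_\rho$ are pairwise disjoint.

Now let $B$ be bad, with $\rho$ as in the definition. Order $B$ so that its first $k$ literals do not form a member of $R$. With probability at least $(2n)^{-k-1}$ the process starts with this sequence. In that case $\tau_{q_\rho}=B$, so $E_\rho$ fails. Every other $\sigma\in R$ with $\sigma(\mathbf x)=1$ has $\rho\subseteq\tau_{q_\sigma}$, so $E_\sigma$ fails too. Different bad terms give disjoint events, and the first inequality follows.

We have $\Pr(\rho(\mathbf x)=1,\ q_\rho\le q)=q^k$, and the variables outside $\rho$ are independent of those in $\rho$. Viewing $P_\rho$ as a subset of $\{0,1\}^{n-k}$, we get

$$\pi_\rho=\int_0^{1/2}kq^{k-1}\Phi_q(P_\rho)\,dq.$$

The second inequality follows from parts (b) and (c) of Proposition 1. $\square$

The numbers $G\pi_\rho$ have sum at most $G$. The next lemma gives the lower bounds for them that are used in the rest of the paper.

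**Lemma 5** *There is a constant $c_0>0$ such that for every $\rho\in R$*

*(a) $G\pi_\rho\ge n/(5k)$,*

*(b) $G\pi_\rho\ge d_\rho+c_0e_\rho-2^{-\Omega(n)}$,*

*(c) $G\pi_\rho\ge d_\rho+c_0e_\rho+n$ if $d_\rho>0.9n$.*

**PROOF.** Theorem 4 and (2) give

$$G\pi_\rho\ge Gh(n-d_\rho)+\Omega(e_\rho).\tag{5}$$

By (2) and (4),

$$Gh(n)\ge\Bigl(\frac{\kappa^{k+1}}k-o(1)\Bigr)n,\qquad Gh(n/10)\ge\Bigl(\frac{(10\kappa)^k}{k+1}-o(1)\Bigr)n.$$

As $\kappa^{k+1}\ge1/4$ and $10\kappa\ge5$, these are at least $n/(5k)$ and $2n$, respectively. This proves (a) and (c).

For (b) we may now assume that $a=n-d_\rho\ge n/10$. The distance from $a$ to the nearest integer is at most $e_\rho$. On $[k,n]$ we have $|g''|=O(n^{k-1})$, and $g\le G$ at the integers. Linear interpolation between consecutive integers therefore gives $g(a)\le G+O(n^{k-1}e_\rho)$. Dividing by $\binom ak$ and using (4), we obtain

$$Gh(a)\ge d_\rho-O(e_\rho/n)-2^{-\Omega(n)}.$$

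The term $O(e_\rho/n)$ is absorbed by the last term of (5). $\square$

### 4.2 Stability

We now show that $w(R)\le G$, with equality only for the families $R_L$ with $g(|L|)=G$. Moreover, every projection added to or removed from a suitable $R_L$ costs $\Omega(n)$ in weight. As a projection can be named with $O(\log n)$ bits, this will be enough for counting.

**Theorem 6** *There is a constant $c_1>0$ such that for every irredundant family $R$ there is a term $L$, with $|L|\ge k$, satisfying*

$$w(R)\le G-c_1\bigl(n\,|R\,\triangle\,R_L|+G-g(|L|)\bigr).$$

**PROOF.** Put $\Lambda=G-w(R)+2$, and let $u$ be the number of $\rho\in R$ with $d_\rho>0.9n$. We have

$$G-w(R)=G\Bigl(1-\sum_\rho\pi_\rho\Bigr)+\sum_\rho(G\pi_\rho-d_\rho).$$

The exponentially small errors in Lemma 5(b) add up to less than 1. So Theorem 4 and Lemma 5 imply

$$\Lambda\ge1\qquad\text{and}\qquad b+\sum_\rho e_\rho+nu=O(\Lambda).\tag{6}$$

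Each $\rho\in R$ provides a candidate for $L$, namely

$$C_\rho=\{y:\rho\cup\{y\}\text{ is a complete term}\}.$$

Note that $\rho\subseteq C_\rho$. Call a literal *dead* for $\rho$ if its variable is outside $\rho$ and it is false throughout $P_\rho$. Every $y\in C_\rho\setminus\rho$ is dead, since $\rho\cup\{y\}$ contains a second member of $R$. As $P_\rho\ne\emptyset$, it follows that $C_\rho$ is a term.

There are $n-k-d_\rho-e_\rho$ dead literals. If a dead literal $y$ is not in $C_\rho$, then $\rho\cup\{y\}$ is bad. Each bad term arises in this way at most $k+1$ times. Hence, by (6),

$$n-d_\rho=|C_\rho|+z_\rho,\qquad\text{where }z_\rho\ge0\text{ and }\sum_\rho z_\rho=O(\Lambda).\tag{7}$$

**Claim 7** *If $\rho\in R$, $\rho\subseteq A\subseteq C_\rho$ and $A$ contains no bad term, then $A$ is complete.*

**PROOF.** We show that every projection $\sigma\subseteq A$ is in $R$, by induction on $|\sigma\setminus\rho|$. For $|\sigma\setminus\rho|\le1$ this follows from the definition of $C_\rho$. Otherwise take $y\in\rho\setminus\sigma$ and put $B=\sigma\cup\{y\}$. By induction, deleting any literal of $\sigma\setminus\rho$ from $B$ gives a member of $R$. So $B$ contains two members of $R$, and $T(B)$ contains no private vectors. Since $B$ is not bad, it is complete. $\square$

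For $\rho\in R$ let

$$I_\rho=\{\sigma\in R_{C_\rho}:\rho\cup\sigma\text{ is complete}\}.$$

This is a subfamily of $R$. Put

$$X_\rho=|R_{C_\rho}\setminus I_\rho|,\qquad Y_\rho=\sum_{\sigma\in I_\rho}|C_\sigma\setminus C_\rho|.$$

**Claim 8** $\sum_\rho(nX_\rho+Y_\rho)=O(\Lambda n^k)$.

**PROOF.** If $\sigma\in R_{C_\rho}\setminus I_\rho$, then $\rho\cup\sigma$ contains a bad term by Claim 7. This union has at most $2k$ literals, so there are $O(bn^{k-1})$ such pairs $(\rho,\sigma)$.

Next let $\sigma\in I_\rho$ and $y\in C_\sigma\setminus C_\rho$, and put $A=\rho\cup\sigma\cup\{y\}$. Since $\rho\cup\sigma$ is complete, we have $\sigma\subseteq A\subseteq C_\sigma$. Since $y\notin C_\rho$, the term $A$ is not complete. By Claim 7, applied to $\sigma$, it contains a bad term. As $|A|\le2k+1$, there are $O(bn^k)$ such triples $(\rho,\sigma,y)$. Now use (6). $\square$

**Claim 9** *There is a term $L$ with $|L|\ge k$ and $|R\,\triangle\,R_L|=O(\Lambda/n)$.*

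**PROOF.** Let $\delta>0$ be a sufficiently small constant. If $\Lambda\ge\delta n^{k+1}$, then any $L$ will do. Otherwise $w(R)\ge G/2$, and so $|R|\ge G/(2n)=\Omega(n^k)$.

By (6) and (7), only $O(\Lambda/n)$ members have $d_\rho>0.9n$ or $z_\rho>n/20$. For small $\delta$ this is at most half of $R$. Averaging Claim 8 over the other members, we find a $\rho$ such that $L=C_\rho$ has size $\ell\ge n/20$, and

$$X_\rho=O(\Lambda/n),\qquad Y_\rho=O(\Lambda).$$

For $\sigma\in I_\rho$, (7) gives $n-d_\sigma\le\ell+|C_\sigma\setminus L|+z_\sigma$. For $a\ge n/20$ the derivative of $\binom ak^{-1}$ has absolute value $O(n^{-k-1})$. So by Theorem 4 and (4),

$$\pi_\sigma\ge\binom\ell k^{-1}-O\Bigl(\frac{|C_\sigma\setminus L|+z_\sigma}{n^{k+1}}\Bigr)-2^{-\Omega(n)}.$$

Summing over the $\binom\ell k-X_\rho$ members of $I_\rho$, and using $\Lambda\ge1$, we get

$$\sum_{\sigma\in I_\rho}\pi_\sigma\ge1-O(\Lambda/n^{k+1}).$$

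The sum over all of $R$ is at most 1, and every $\pi_\sigma$ is $\Omega(n^{-k})$ by Lemma 5(a). Therefore $|R\setminus I_\rho|=O(\Lambda/n)$. Finally, $|R\,\triangle\,R_L|\le|R\setminus I_\rho|+X_\rho$. $\square$

Take $L$ from Claim 9, and write $\ell=|L|$ and $s=|R\,\triangle\,R_L|$. If $s=0$, then $w(R)=g(\ell)$, and any $c_1\le1$ works. If $s\ge1$, then $\Lambda=\Omega(ns)$, and as $n$ is large,

$$G-w(R)=\Omega(ns).\tag{8}$$

It remains to bound $G-g(\ell)$. For $\rho\in R\cap R_L$, the quantity $d_\rho$ is at most $n-\ell$ plus the number of literals $y\in L\setminus\rho$ that are not dead for $\rho$. For such a $y$, replacing any literal of $\rho$ by $y$ gives a member of $R_L\setminus R$. Each member of $R_L\setminus R$ arises from at most $kn$ pairs $(\rho,y)$. Also, each member of $R\setminus R_L$ contributes at most $n$ to the weight. Thus $w(R)\le g(\ell)+kns$, and by (8),

$$G-g(\ell)\le G-w(R)+kns=O(G-w(R)).$$

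Together with (8), this proves the theorem. $\square$

## 5 The number of projective functions

Let $f\not\equiv0$ be $k$-projective. A *basis* of $f$ is a minimal family $R$ of projections such that the sets $Q_\rho=T(f)\cap T(\rho)$, $\rho\in R$, are cubes covering $T(f)$. Write $Q_\rho=T(t_\rho)$. By minimality, $Q_\rho$ has a vector lying in no other $Q_\sigma$. As this vector is true, it lies in no other $T(\sigma)$. Thus $R$ is irredundant, and $Q_\rho$ meets $P_\rho$.

The cube $Q_\rho$ need not be contained in $P_\rho$. To handle this, define the *overlap graph* on $R$ by joining distinct $\rho$ and $\sigma$ when $Q_\rho\cap Q_\sigma\ne\emptyset$.

**Lemma 10** *(a) If $\rho$ and $\sigma$ are adjacent, then $t_\rho\cup\sigma=t_\sigma\cup\rho$.*

*(b) Let $W$ be the set of variables occurring in the neighbors of $\rho$. Then $Q_\rho$ is obtained from a cube contained in $P_\rho$ by freeing some variables of $W$.*

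**PROOF.** We have $Q_\rho\cap T(\sigma)=Q_\rho\cap Q_\sigma=Q_\sigma\cap T(\rho)$, which is the consistency condition (4) of [15]. This gives (a).

For (b), take $\mathbf x\in Q_\rho\cap P_\rho$, and consider the cube of those vectors of $Q_\rho$ that agree with $\mathbf x$ on $W$. The neighbors of $\rho$ are false on this cube, because they are false on $\mathbf x$. The remaining members of $R\setminus\{\rho\}$ are false on all of $Q_\rho$. $\square$

**Theorem 11** *For every fixed $k\ge1$, all but a $2^{-\Omega(n)}$ fraction of the functions in $k\text{-PDNF}_n$ are tables, and*

$$|k\text{-PDNF}_n|=\left(1\pm2^{-\Omega(n)}\right)\sum_{\ell=k}^n2^\ell\binom n\ell3^{(n-\ell)\binom\ell k}.$$

**PROOF.** By Proposition 3, it suffices to show that at most $2^{-\Omega(n)}S$ nonzero $k$-projective functions are not tables.

For each such function $f$ choose a basis $R$, and a rooted spanning tree in each component of its overlap graph. Let $v$ be the number of vertices that are not roots. Let $L$ be given by Theorem 6, and put $\ell=|L|$ and $s=|R\,\triangle\,R_L|$. If $s=v=0$, then $R=R_L$ and $Q_\rho\subseteq P_\rho$ for every $\rho$, so $f$ is a table. Hence $s+v\ge1$.

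Let $w_0$ be the sum of $d_\rho$ over the roots. Apply Lemma 5(b) to the roots and Lemma 5(a) to the other vertices. This gives

$$w_0\le G+1-\frac{vn}{5k}.$$

Also $w_0\le w(R)$. Averaging the displayed bound with that of Theorem 6, we get a constant $c>0$ such that

$$w_0\le G+1-c\bigl(n(s+v)+G-g(\ell)\bigr).\tag{9}$$

Given $\ell$, $s$ and $v$, the function $f$ is determined by the following choices.

1. The term $L$ and the family $R\,\triangle\,R_L$. There are at most $A_\ell(2n)^{ks}$ choices.
2. The vertices that are not roots, and their parents. There are at most $(2n)^{2kv}$ choices, and we only consider those satisfying (9).
3. For each root $\rho$, a cube in $P_\rho$ as in Lemma 10(b). By Proposition 1(a) there are at most $3^{w_0}$ choices.
4. For each root, the variables to be freed. These occur in the other vertices of its tree, so there are at most $2^{kv}$ choices altogether.
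5. For each $\sigma$ with parent $\rho$, the set $t_\sigma\cap\rho$. There are at most $2^{kv}$ choices.

Indeed, items 3 and 4 determine $t_\rho$ for the roots. By Lemma 10(a) we have $t_\sigma\setminus\rho=(t_\rho\cup\sigma)\setminus\rho$ for a child $\sigma$ of $\rho$, so item 5 determines all the other terms.

The number of functions in question is therefore at most

$$3^{G+1}\left(\sum_{\ell=k}^nA_\ell\,3^{-c(G-g(\ell))}\right)\left(\sum_{\substack{s,v\ge0\\ s+v\ge1}}\bigl((4n)^{2k}3^{-cn}\bigr)^{s+v}\right).$$

The second sum is $2^{-\Omega(n)}$. For $j=|\ell-\ell^*|$ we have $A_\ell\le(2n)^jA_{\ell^*}$, and $G-g(\ell)\ge\binom j2$ by (2). So the first sum is at most $2^{O(\log^2n)}A_{\ell^*}$. As $A_{\ell^*}3^G\le S$, the theorem follows. $\square$

For $k\ge2$ the sum can be removed.

**Corollary 12** *Let $k\ge2$. Put $\lambda_n=1+k/2$ if $k+1$ divides $n+1$, and $\lambda_n=1$ otherwise. Then*

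$$|k\text{-PDNF}_n|=\left(1\pm2^{-\Omega(n)}\right)\lambda_n\,2^{\ell^*}\binom n{\ell^*}3^G.$$

**PROOF.** By (1), the only integer maximizer of $g$ is $\ell^*$, unless $k+1$ divides $n+1$. In that case $\ell^*-1$ is the only other one, and $A_{\ell^*-1}/A_{\ell^*}=k/2$. Since $k\ge2$, (1) also gives $G-g(\ell)=\Omega(n)$ for every remaining $\ell$. So these $\ell$ contribute at most $2^{-\Omega(n)}3^G\sum_\ell A_\ell3^{-(G-g(\ell))/2}$ to $S$. As in the previous proof, the last sum is at most $2^{O(\log^2n)}A_{\ell^*}$. $\square$

## 6 Learning with the optimal number of mistakes

Like Valiant's algorithm [16], our algorithm has two levels. The lower level runs the closure algorithm (see, e.g., [9]) in each projection. That is, for every projection $\rho$ it maintains the hull $H_\rho$ of the positive examples seen so far that satisfy $\rho$, and the set $F_\rho$ of free variables of $H_\rho$. Both are empty before the first such example.

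Charging one mistake for each dimension of each $Q_\rho$ would not give the bound $G$. For example, the function that is true when at least $k$ variables are 1 has a basis of total dimension $(k+1)\binom n{k+1}$. However, overlapping cubes have almost the same free variables by Lemma 10(a). We therefore allow a projection to borrow free variables from a few others.

Let $r=10k$. A *rule* is a tuple $(\rho,\sigma_1,\dots,\sigma_r,Z)$ consisting of $r+1$ projections, not necessarily distinct, and a set $Z$ of at most $4kr$ variables. The rule *fires* on $\mathbf x$ if some vector of the current $H_\rho$ agrees with $\mathbf x$ on all variables outside

$$(F_{\sigma_1}\cup\dots\cup F_{\sigma_r})\setminus Z.$$

The number of rules is $N=n^{O(k^2)}$.

**Lemma 13** *For every target $f\in k\text{-PDNF}_n$ and every finite sequence of examples, there is a set of at most $(2n)^k$ rules with the following properties. None of them fires on a negative example, and at least one of them fires in all but $G+O(n^k)$ of the rounds with a positive example.*

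**PROOF.** We may assume $f\not\equiv0$. Let $R$ be a basis of $f$. For $\rho\in R$ we always have $H_\rho\subseteq Q_\rho$. We choose one rule for each $\rho\in R$. Say that $\rho$ *misses* a round if the example is in $Q_\rho$ and the rule of $\rho$ does not fire. It is enough to bound the number of rounds that are missed by some $\rho$.

Call a vertex of the overlap graph *heavy* if it has at least $r$ neighbors. Take a maximal set of heavy vertices whose closed neighborhoods are pairwise disjoint, and call them *centers*. Start a *cluster* with each of these neighborhoods. Every heavy vertex not yet covered is within distance 2 of a center, and we add it to the cluster of one such center. Each cluster has more than $r$ members, and any two of them are at distance at most 4.

If $\rho$ is in no cluster, choose the rule $(\rho,\rho,\dots,\rho,\emptyset)$, which fires exactly on $H_\rho$. Each miss enlarges $H_\rho$. As $\rho$ is not heavy, Lemmas 10(b) and 5(b) bound the number of its misses by

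$$\dim Q_\rho+1\le d_\rho+kr+1\le G\pi_\rho+O(1).\tag{10}$$

Now consider a cluster $K$. Choose $\sigma_1,\dots,\sigma_r\in K$ independently and uniformly. For $\rho\in K$, let $Z_\rho$ consist of the variables that are fixed in $Q_\rho$ and free in some $Q_{\sigma_i}$. By Lemma 10(a), at most $k$ variables become free when we move along an edge. Hence $|Z_\rho|\le4kr$. Choose the rule $(\rho,\sigma_1,\dots,\sigma_r,Z_\rho)$. It borrows only variables that are free in $Q_\rho$, so it fires only on vectors of $Q_\rho$.

Suppose that $\rho\in K$ misses a round in which $H_\rho\ne\emptyset$. Compare the example with the nearest vector of $H_\rho$. They differ in some variable $x_j$ that is in $Z_\rho$ or in none of the current sets $F_{\sigma_i}$, and this variable enters $F_\rho$ at the end of the round. There are $O(|K|)$ misses in $K$ with $H_\rho=\emptyset$ or $x_j\in Z_\rho$.

To count the other missed rounds, fix $x_j$ and list the rounds in which it enters $F_\rho$ for some $\rho\in K$. The list has at most $|K|$ elements, and does not depend on the choice of the $\sigma_i$. After $a$ of these rounds, $x_j\in F_\sigma$ for at least $a$ members $\sigma$ of $K$. So the expected number of listed rounds that begin with $x_j$ in no $F_{\sigma_i}$ is at most

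$$\sum_{a=0}^{|K|-1}\Bigl(1-\frac a{|K|}\Bigr)^r\le1+\frac{|K|}{r+1}\le\frac{2|K|}r.$$

Sum over the $n$ variables. For some choice of the $\sigma_i$, the number of rounds missed by members of $K$ is at most

$$|K|\Bigl(\frac n{5k}+O(1)\Bigr)\le\sum_{\rho\in K}\bigl(G\pi_\rho+O(1)\bigr),\tag{11}$$

by Lemma 5(a). Adding all the bounds (10) and (11), and using $\sum_\rho\pi_\rho\le1$, proves the lemma. $\square$

The upper level, shown in Figure 1, is Littlestone's Winnow1 [12] with the rules as attributes. Its promotion factor is close to 1, in the spirit of the tuning for attribute errors by Auer and Warmuth [2].

> **Initialization:** Give every rule weight 1, and let $\gamma=\sqrt{(\log n)/n}$.
>
> **In each round,** on instance $\mathbf x$:
>
> 1. Predict 1 iff the rules that fire on $\mathbf x$ have total weight at least $N$.
> 2. After a false positive prediction, set the weights of these rules to 0.
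> 3. After a false negative prediction, multiply their weights by $1+\gamma$.
> 4. If $\mathbf x$ is positive, update $H_\rho$ and $F_\rho$ for every projection $\rho$ with $\rho(\mathbf x)=1$.

Fig. 1. Algorithm Borrow.

**Theorem 14** *Algorithm Borrow uses time $n^{O(k^2)}$ per round, and makes at most $G+O(n^{k+1/2}\sqrt{\log n})$ mistakes on every target in $k\text{-PDNF}_n$. Consequently, both $VC(k\text{-PDNF}_n)$ and $opt(k\text{-PDNF}_n)$ are*

$$\left(\Bigl(\frac k{k+1}\Bigr)^k+O\Bigl(\sqrt{\frac{\log n}n}\Bigr)\right)\binom n{k+1}.$$

**PROOF.** The time bound is clear. Consider a finite run with $M_+$ false positive and $M_-$ false negative predictions. The total weight is initially $N$. A false positive decreases it by at least $N$, and a false negative increases it by less than $\gamma N$. Thus

$$M_+\le1+\gamma M_-.$$

The rules given by Lemma 13 never lose weight. A rule is promoted only while its weight is below $N$, so each of them is promoted $O(\gamma^{-1}\log n)$ times. All but $G+O(n^k)$ false negatives promote one of them. Therefore

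$$M_-\le G+O(n^k\gamma^{-1}\log n).$$

The mistake bound follows from the choice of $\gamma$. By Proposition 3 we have $G\le VC\le opt$, and (2) completes the proof. $\square$

## 7 Concluding Remarks

The definition of projective DNF allows complicated systems of overlapping terms. For fixed $k$, these do not affect the asymptotic size, VC dimension or mistake bound of the class, all of which are accounted for by tables. A description of *all* $k$-projective functions for $k\ge2$, asked for in [15], remains open.

The inequality $\sum_\rho h(n-\log|P_\rho|)\le1$ holds for all $1\le k\le n$, but the constants in the stability theorem depend on $k$. It would be interesting to know how fast $k$ can grow with $n$ before tables stop being typical. We also do not know whether the VC dimension and the optimal mistake bound are $G+O(n^k)$. Finally, one may ask whether the optimal leading constant can be achieved in time $n^{O(k)}$ per round.
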